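# The Price of Limited-Distance Observability in Robot Path Planning among Poisson Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that senses only nearby obstacles travels farther than one that has the map. We determine the order of this loss among unit balls in $\mathbb R^d$ with Poisson centres, where each point is covered $\alpha d$ times on average. The robot starts in a clearing, detects every obstacle within distance $\gamma$, and must reach a unit ball at distance $L\ge C/\alpha$. For all $d\ge2$, $\alpha\le1$ and $\gamma\in[0,\infty]$, every policy, with probability at least $3/4$, either fails or exceeds the length $L$ by a fraction of order at least

$$\alpha^2+\frac{\alpha}{\sqrt{1+d\gamma(2+\gamma)}}.$$

We give planners that match this bound for every $\gamma$ in two regimes. In sparse clutter ($\alpha\le c/d^2$), the match is up to a factor depending only on $d$. In dense, high-dimensional clutter (large $d$, $d^{-1/4}\le\alpha\le c$ and $L\le\exp(d^{1/30})$), it is up to an absolute constant. There, the optimal excess is $\Theta(\alpha)$ with touch alone and $\Theta(\alpha^2)$ with the full map. A range of order $1/(\alpha^2d)$ is necessary and sufficient to attain the latter order.

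## I. Introduction

A path planner has to bring a robot to its goal, without collisions, along a route that is as short as possible. When the obstacles are known, this is a deterministic Markov decision process (MDP). When the robot discovers them on the way, it is a partially observable MDP (POMDP). In the extreme case, a manipulator learns of an obstacle only by touching it [2].

Dam et al. [1] applied Monte-Carlo tree search to both problems. Their MDP analysis concerns convergence to the optimal path. For the POMDP, they assume that the robot observes its surroundings up to a distance $\gamma$, and they sketch an argument that some feasible path is found. This leaves open how short that path can be, and how far the robot must see to plan about as well as it would with a map.

We answer these questions for the Poisson forest, a standard model of random clutter [3]. The obstacles are unit balls in $\mathbb R^d$, and a typical point lies in $\alpha d$ of them on average. Set

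$$\tau=\sqrt{1+d\gamma(2+\gamma)},\qquad \varepsilon^*=\alpha^2+\alpha/\tau. \tag{1}$$

In the two regimes stated in the abstract, the best achievable length over a distance $L$ is $(1+\Theta(\varepsilon^*))L$. Table I lists the resulting phases.

**TABLE I.** Order of the optimal relative excess length.

| Phase | Sparse, fixed $d$ | Dense, large $d$ |
|---|---|---|
| Same as touch | $\alpha$ for $\gamma\le1$ | $\alpha$ for $\gamma\le 1/d$ |
| Intermediate | $\alpha/\gamma$ | $\alpha/\sqrt{d\gamma}$ |
| Same as the full map | $\alpha^2$ for $\gamma\ge1/\alpha$ | $\alpha^2$ for $\gamma\ge1/(\alpha^2d)$ |

Informally, a ball that grazes the route is detected about $\tau/\sqrt d$ ahead. Over this distance the robot meets about $\alpha\tau d$ balls. Each demands a sidestep of about $1/d$, in nearly orthogonal directions. The squared slope of the path is therefore about $\alpha/\tau$. The gain from looking ahead ends when the sidesteps use up all $d$ directions, at $\tau\approx1/\alpha$.

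The paper makes three contributions:

- We prove the lower bound $c\varepsilon^*$ for every policy and sensing range, for all $d\ge2$, $\alpha\le1$ and $L\ge C/\alpha$. It holds regardless of the computation or number of simulations used.
- We give a planner that attains $C\varepsilon^*$ in the dense regime, although only a fraction $e^{-\alpha d}$ of the space is free.
- We give a planner that attains $Cd^4\varepsilon^*$ when $\alpha\le c/d^2$. The law thus also holds for sparse clutter in each fixed dimension.

## II. Related work

Navigation without a map has mostly been analysed in the worst case. Examples are the Bug algorithms [4], the competitive bounds of Papadimitriou and Yannakakis [5], and the tactile planners of Brown Kramer and Sabalka [6]. The last work shows that, without clearance, no competitive guarantee exists for $d\ge3$.

The closest work on random environments is by Karaman and Frazzoli [3], [7]. They study the speeds at which a vehicle can fly through a planar Poisson forest, with full or limited sensing. Ma and Karaman [8] show that a short sensing range is nearly optimal for collecting light-tailed random rewards. Our objective is path length, and we bound its dependence on the range from both sides.

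The free space of our model is that of the random Lorentz gas [9]. Charbonneau and Michelen [10] recently proved that it stops percolating at mean coverage $\Theta(d)$. Our dense regime therefore extends to within a constant factor of the density at which all free components become bounded. We know of no earlier determination of the order of the excess length in this regime, even with a map.

Several of our ingredients are borrowed. Steering by linear constraints on the velocity goes back to Faverjon and Tournassoud [11]. We prove such constraints feasible with Gordon's inequality [12], [13], as Stojnic did for the perceptron [14]. The sparse planner combines boundary following [4] with a construction in the spirit of Lipschitz percolation [15]. No result of [1] is used in the proofs.

## III. Background

The letters $c,C$ denote positive absolute constants that may change from line to line.

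**Poisson processes.** We use the Mecke formula and the identity $\mathbb E\exp\sum_z f(z)=\exp\int(e^f-1)$, where the integral is against the intensity [16]. We also use the Markov property at stopping sets [17]. Suppose a compact region is uncovered by a procedure that depends only on the points already uncovered and on independent randomness. Given this history, the points outside the region are Poisson with their original intensity.

**Convex bodies.** The volume $\kappa_d$ of the unit ball satisfies

$$\sqrt d/3\le\kappa_{d-1}/\kappa_d\le\sqrt d/2,\qquad \kappa_{d-2}=d\kappa_d/(2\pi).$$

If $q$ is uniform in a centred ball of radius at most $1$ in $\mathbb R^{d-1}$ and $|u|=1$, then

$$\mathbb E(q\cdot u)^2\le1/d,\qquad \mathbb E e^{s\,q\cdot u}\le e^{s^2/(2d)}. \tag{2}$$

The *shadow* of a convex body in a direction $v$ is the volume of its projection onto the hyperplane orthogonal to $v$. Extended homogeneously, it is subadditive in $v$ [18]. A body translated along a curve sweeps at most its own volume plus the length of the curve times its largest shadow.

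**Random linear inequalities.** Let $G_1,\dots,G_k,U\in\mathbb R^n$ and $h\in\mathbb R^k$ be independent standard Gaussian vectors. Fix $b\in\mathbb R^k$ and $\eta,s>0$. Gordon's inequality, in the form of [13, Theorem II.1(i)], gives

$$\Pr\Big(\min_\mu\Big[\eta\Big|\sum_i\mu_iG_i\Big|+\mu\cdot b\Big]<s\Big)\le2\Pr\Big(\min_\mu\big[\eta|U|+\mu\cdot(\eta h+b)\big]\le s\Big),$$

where $\mu$ ranges over nonnegative unit vectors. Below, $x_+$ is the coordinatewise positive part.

**Lemma 1.** *Outside an event of probability at most $2\Pr(\eta|U|-|(\eta h-b)_+|\le s)$, the following holds. For every $x\in\mathbb R^k$ with $|x_+|\le s$, some $w$ with $|w|\le\eta$ satisfies $w\cdot G_i\ge x_i-b_i$ for all $i$.*

*Proof.* We have $\mu\cdot(\eta h+b)\ge-|(-\eta h-b)_+|$, and $h$ is symmetric. So the first minimum above is at least $s$ outside an event of the stated probability. In that case

$$\max_{|w|\le\eta}\sum_i\mu_i(w\cdot G_i+b_i-x_i)\ge0\quad\text{for all }\mu\ge0.$$

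The minimax theorem, with $\mu$ in the simplex, gives $w$. ∎

## IV. Problem formulation

Let $d\ge2$ and let $\mathbf e$ be the first coordinate vector. Write $x=(x^\parallel,x^\perp)$ for the *axial* and *lateral* parts of a configuration. The robot starts at the origin. The goal region is the closed unit ball about $g=(L+1)\mathbf e$, so it lies at distance $L$.

The obstacles are open unit balls. Their centres form a Poisson process of intensity $\lambda=\alpha d/\kappa_d$ outside the *clearing* $\{|z|\le2\}$. A path is *free* if it enters no obstacle. We put

$$\rho=\lambda\kappa_{d-1}\in[\alpha d^{3/2}/3,\ \alpha d^{3/2}/2].$$

*Fully observable problem.* The robot knows all centres and may take any free path. We denote this case by $\gamma=\infty$, so that $\varepsilon^*=\alpha^2$.

*Partially observable problem.* At $x$, the robot is told the centre of every obstacle within distance $\gamma$, that is, every centre $z$ with $|z-x|\le1+\gamma$. For $\gamma=0$, this amounts to sensing contacts and their normals. A *policy* makes finitely many moves along smooth arcs and must stay free. Each move is chosen from past observations and private randomness, and is interrupted when a new centre is reported. The policy knows $d,\alpha,\gamma$ and $g$.

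Let $\varepsilon_{\rm opt}(\gamma)$ be the infimum of the $\varepsilon$ for which some policy reaches the goal within length $(1+\varepsilon)L$ with probability at least $1/2$.

## V. Path planning with a limited sensing range

We first describe the two planners. We then prove the lower bounds and show that the planners match them.

### A. Dense environment

The planner surrounds each obstacle with an elongated hull, which makes it react early and gently. It then steers away from all hulls touched so far. With an absolute constant $C_1$ fixed in the proof of Theorem 3, and for $\alpha\le1/(16C_1)$, set

$$\bar\tau=\min\{\tau,\ 1/(16C_1\alpha)\}\ge1,\qquad \eta=\sqrt{C_1\alpha\bar\tau}\le1/4.$$

*Hulls.* For $s\ge0$, let

$$\psi(s)=s+\frac{(\bar\tau^2-1)s}{1+ds}.$$

This function is increasing and concave, and

$$s\le\psi(s)\le s+\frac{\bar\tau^2-1}{d},\qquad \frac{\bar\tau^2}{(1+ds)^2}\le\psi'(s)\le\bar\tau^2.$$

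The *hull* of an obstacle centred at the origin is $\{(a,q):|q|^2+\psi^{-1}(a^2)\le1\}$. It contains the obstacle. It lies in the ball of radius $\sqrt{1+(\bar\tau^2-1)/d}\le1+\gamma$, so the robot knows when it touches a hull. The planner ignores all other observations.

*Compression.* We describe the planner in coordinates where axial distances are divided by $\bar\tau$. The centres then have intensity $\bar\tau\lambda$. The hull becomes $\{F\le1\}$, where

$$F(a,q)=|q|^2+\varphi(a),\qquad\varphi(a)=\psi^{-1}(\bar\tau^2a^2).$$

The map $s\mapsto\psi^{-1}(\bar\tau^2s)$ is convex with derivative at least $1$. Together with the lower bound on $\psi'$, this gives

$$\varphi''\ge2,\qquad\varphi(a)\ge a^2,\qquad \tfrac12\sqrt d\,|\varphi'|\le(1+d\varphi)^{5/2}. \tag{3}$$

Suppose the robot touches the hull of $z_i$ at $x_i$, and put $n_i=\frac12\nabla F(x_i-z_i)$. By (3),

$$F(x-z_i)-1\ge P_i(x):=2n_i\cdot(x-x_i)+|x-x_i|^2.$$

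The robot therefore avoids this obstacle as long as $P_i\ge0$.

*Inversion.* Put $y=(g-x)/|g-x|^2$. This sends $g$ to infinity, so rays in the variable $y$ are arcs that end at $g$. Write $\hat y=y/|y|$. The derivative of $x$ with respect to $y$ is $H/|y|^2$, where $H=2\hat y\hat y^{\mathsf T}-I$ is orthogonal.

Let $y_i$ and $H_i$ be the values at $x_i$. Expanding $P_i$ about $g$ shows that $f_i=|y|^2P_i$ is quadratic in $y$, with leading term $P_i(g)|y|^2$. Hence

$$f_i(y)=2H_in_i\cdot(y-y_i)+k_i|y-y_i|^2,\qquad k_i=P_i(g)=\frac{1+2n_i\cdot y_i}{|y_i|^2}. \tag{4}$$

**Algorithm 1.** Planner for dense environments.

```
y ← g/|g|²;  w ← 0;  contact list ← empty
loop
    follow the arc given by the ray y + s(e + w), s ≥ 0, until
        the goal region is entered (return success), or
        a new hull is touched
    update y and list the new contact i;  if k_i < 0, give up
    find the shortest w ⊥ e with (e + w)·∇f_i(y) ≥ 0 for all listed i
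    if there is no such w with |w| ≤ η, give up
```

Each listed $f_i$ is convex and starts at zero. Its derivative is nonnegative at the start of every later ray. It therefore never decreases, and the path is free.

### B. Sparse environment

This planner stays in a fixed plane through $0$ and $g$. We call the lateral coordinate in this plane the *height*. The obstacles cut the plane in discs of radius at most $1$. The disc centres are Poisson with intensity at most $p=\lambda\kappa_{d-2}=\alpha d^2/(2\pi)$.

Set $\ell=\min\{\gamma/10,\ 10^{-3}/p\}$ and $\ell_k=2^{-k}\ell$. Let $n$ be the number of integers $k\ge0$ with $\ell_k\ge1$. We sort disc centres into generations $0,\dots,n$.

- Generation $0$ consists of the centres within distance $1$ of the segment $[0,g]$.
- A centre $z$ of generation $k<n$ receives the *box* $[z^\parallel-2\ell_k,z^\parallel+2\ell_k]\times[0,2k+2]$ and a *tent*. The tent equals $2k+2$ within $\ell_k$ of $z^\parallel$ and falls linearly to $0$ at distance $2\ell_k$.
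- Generation $k+1$ consists of the unused centres within distance $1$ of a box of generation $k$.

The *guide* is the graph over $[0,L+1]$ of the maximum of $0$ and all tents. The robot follows it. A *cluster* is a connected component of the union of the closed discs. When a cluster blocks the guide, the robot goes once around its outer boundary. It then follows that boundary to the last point of the guide on it, and resumes.

This policy respects the sensing range. If $n=0$, the guide is the known segment. Otherwise, induction on $k$ shows that membership in generation $k$ depends only on centres within axial distance $\sum_{j<k}(2\ell_j+1)$. The guide at a given axial position thus depends only on centres within axial distance $6\ell$ and with heights in $[-1,2n+1]$. Since $2n+1\le3\ell$ and $10\ell\le\gamma$, a robot at a height in $[0,2n]$ knows the guide for a distance $\ell$ in each direction. At other heights it is off the guide.

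### C. Theoretical analysis

#### 1) MDP

**Assumption 1.** $0<\alpha\le1$ and $L\ge C_0/\alpha$, for a sufficiently large absolute constant $C_0$.

Both lower bounds use one deterministic inequality. Consider a free path from the origin to the goal. For $a\in[0,L]$, let $W(a)$ be its lateral position when its axial coordinate first equals $a$. For an interval $I$, let $V(I)$ be the lateral distance travelled between the first visits to the two ends of $I$. This part of the path has length at least $\sqrt{|I|^2+V(I)^2}$.

For a lateral position $o$, define the cylinder

$$Z(I,o)=\{z:z^\parallel\in I,\ |z^\perp-o|\le1-1/d\}.$$

It satisfies $\rho|I|/3\le\lambda\operatorname{Vol}Z(I,o)\le\rho|I|$. Given centres $z_1,\dots,z_N$ in it, listed in axial order, put

$$q_i=z_i^\perp-o,\qquad M=\max_j\Big|\sum_{i\ge j}q_i\Big|,$$

with $M=0$ if $N=0$.

**Lemma 2.** *Let $I\subset[0,L]$ have left end $a$. If $|W(a)-o|+V(I)\le\delta\le1/\sqrt d$, then every set of $N$ centres in $Z(I,o)$ satisfies $\delta M\ge N/(4d)$.*

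*Proof.* Put $U_i=W(z_i^\parallel)-o$ and $U_0=0$. The path is free, so $|U_i-q_i|\ge1$. Since $|U_i|^2\le1/d$,

$$-2U_i\cdot q_i\ge1-(1-1/d)^2-1/d\ge1/(2d).$$

Summation by parts gives

$$\frac N{4d}\le-\sum_j(U_j-U_{j-1})\cdot\sum_{i\ge j}q_i\le\delta M.\qquad∎$$

**Theorem 1.** *Under Assumption 1, the probability that some free path reaches the goal within length $(1+c\alpha^2)L$ is at most $\min\{1/4,\exp(-c\alpha d^{3/2}L)\}$.*

*Proof.* Let $\ell=A/(\alpha\sqrt d)$ for a large absolute constant $A$, and let $\varepsilon=1/(192d\ell^2)=\alpha^2/(192A^2)$. Choose consecutive intervals $I_1,\dots,I_K\subset[2,L]$ of length $\ell$. Assumption 1 allows $K\ge L/(2\ell)$.

Call $Z(I_k,o)$ *passable* if the set of all its centres satisfies $M\ge N/(4\sqrt d)$. Here $N$ is Poisson with mean at least $Ad/9$. Given $N$, the $q_i$ are independent and uniform in a ball.

Fix a $\frac12$-net of the lateral unit sphere with at most $5^d$ elements. In a passable cylinder, some partial sum has inner product at least $N/(8\sqrt d)$ with a net element. By (2) and Doob's maximal inequality,

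$$\Pr(\text{passable})\le5^d\,\mathbb Ee^{-N/128}\le5^de^{-Ad/1200}.$$

Suppose a free path of length at most $(1+\varepsilon)L$ exists. Then

$$V([0,L])\le\sqrt{3\varepsilon}\,L\le K/(4\sqrt d).$$

So at least half of the intervals have $V(I_k)\le1/(2\sqrt d)$. Round the value of $W$ at the left end of $I_k$ to a nearest point $o_k\in d^{-1}\mathbb Z^{d-1}$. The error is at most $1/(2\sqrt d)$. By Lemma 2, at least half of the cylinders $Z(I_k,o_k)$ are passable.

With $o_0=0$, the integer vectors $d(o_k-o_{k-1})$ have total $\ell^1$ norm at most $d^{3/2}V([0,L])+Kd\le2Kd$. They have fewer than $Kd$ coordinates in total. Hence there are at most $16^{Kd}$ possible sequences $(o_k)$. For a fixed sequence, the cylinders are independent. The probability that the path exists is therefore at most

$$16^{Kd}\,2^K\big(5^de^{-Ad/1200}\big)^{K/2}\le e^{-Kd}$$

when $A$ is large. This gives both stated bounds. ∎

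#### 2) POMDP

**Theorem 2.** *Under Assumption 1, for every $\gamma\in[0,\infty]$, every policy with range $\gamma$ reaches the goal within length $(1+c\varepsilon^*)L$ with probability at most $1/4$.*

*Proof.* If $\alpha\tau>1$, then $\varepsilon^*\le2\alpha^2$ and Theorem 1 applies. Assume $\alpha\tau\le1$, so that $\varepsilon^*\le2\alpha/\tau$. Fix $\varepsilon\le1$ and stop the robot after length $(1+\varepsilon)L$. *Success* means that it has reached the goal by then.

Let $\ell=5\tau/\sqrt d\le5/\alpha$. Choose consecutive intervals $I_1,\dots,I_K\subset[2,L]$ of length $2\ell$, with $K\ge L/(4\ell)$. When the robot first reaches the left end of $I_k$, let $o_k$ be its lateral position. Let $Z_k$ be the part of $Z(I_k,o_k)$ over the second half of $I_k$. Let $Z_k^\circ$ be the set of points of $Z_k$ that have not yet been within distance $1+\gamma$ of the robot. Both sets are empty if $I_k$ is never reached.

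Define $N_k$ and $M_k$ from the centres in $Z_k^\circ$, and put

$$m_k=\lambda\operatorname{Vol}Z_k^\circ\le m:=\rho\ell\le\tfrac52d.$$

*Step 1: most of the volume of the cylinders is unseen.* Let $R=1+\gamma$. A point of $Z_k\setminus Z_k^\circ$ was seen from at least $\ell$ behind. It therefore lies in the region swept by the cap

$$\mathcal C=\{z:|z|\le R,\ z^\parallel\ge\ell\}$$

as the cap is carried along the path. Since $R^2-\ell^2\le1-25/d$,

$$b:=(R^2-\ell^2)_+^{(d-1)/2}\le e^{-25/4}<1/240.$$

The axial shadow of $\mathcal C$ is $\kappa_{d-1}b$. If the cap is nonempty, then for $j\in\{d-2,d-1\}$,

$$\int_\ell^R(R^2-a^2)^{j/2}\,\mathrm da\le\int_\ell^R\frac a\ell(R^2-a^2)^{j/2}\,\mathrm da\le\frac b{d\ell}\le\frac b{5\sqrt d}.$$

So its lateral shadows and its volume are also at most $\kappa_{d-1}b$. By subadditivity, every shadow is at most $2\kappa_{d-1}b$. The path has length at most $2L$, so the swept volume is at most $5\kappa_{d-1}bL$. The $Z_k$ are disjoint. On success we thus have

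$$\sum_km_k\ge K\rho\ell/3-5b\rho L\ge\rho L/16. \tag{5}$$

*Step 2: moments.* Condition on the history up to the arrival at $I_k$, and on the centres in $Z_1,\dots,Z_{k-1}$. By the Markov property, the centres in $Z_k^\circ$ are Poisson with intensity $\lambda$. Hence the $N_k-m_k$ are martingale differences, with total variance at most $Km\le\rho L/2$.

Under the same conditioning, consider the sum of $z^\perp-o_k$ over the centres in $Z_k^\circ$ with $z^\parallel\ge a$. By (2), its mean has norm at most $m/\sqrt d$ for every $a$. After centring, it is a martingale as $a$ decreases, with total variance at most $m$. Doob's inequality gives

$$\mathbb EM_k^2\le8m+2m^2/d\le13m.$$

Since $\mathbb EN_k^2\le m+m^2$, the variable $Y_k=M_k+N_k/(4\sqrt d)$ satisfies $\mathbb EY_k^2\le28m$.

By the inequalities of Chebyshev and Markov, outside an event of probability at most $512/(\rho L)+1/10\le1/4$,

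$$\sum_kN_k\ge\sum_km_k-\frac{\rho L}{32},\qquad\sum_kY_k^2\le140\rho L. \tag{6}$$

*Step 3: length.* Suppose the robot succeeds and (6) holds. Put $\delta_k=\min\{V(I_k),1/\sqrt d\}$. Then $\delta_kY_k\ge N_k/(4d)$. This follows from Lemma 2 if $V(I_k)\le1/\sqrt d$, and from the second term of $Y_k$ otherwise.

As $\delta_k\le\ell$, the excess length over $I_k$ is at least $\sqrt{4\ell^2+\delta_k^2}-2\ell\ge\delta_k^2/(5\ell)$. Thus $\sum_k\delta_k^2\le5\ell\varepsilon L$. By (5), (6) and the Cauchy–Schwarz inequality,

$$\Big(\frac{\rho L}{128d}\Big)^2\le5\ell\varepsilon L\cdot140\rho L.$$

Hence $\varepsilon\ge c\rho/(d^2\ell)\ge c\alpha/\tau$. For smaller $\varepsilon$, success requires (6) to fail. ∎

We turn to the upper bounds.

**Assumption 2 (dense regime).** $d\ge d_0$, $d^{-1/4}\le\alpha\le c_0$ and $1\le L\le\exp(d^{1/30})$, for a sufficiently large absolute $d_0$ and a sufficiently small absolute $c_0$.

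**Theorem 3.** *Under Assumption 2, for every $\gamma\in[0,\infty]$, Algorithm 1 reaches the goal within length $(1+C\varepsilon^*)L$ with probability at least $1-\exp(-d^{1/30})$. It solves $O(\alpha d^{3/2}L)$ convex quadratic programs in expectation.*

*Proof.* We have $\bar\tau\le d^{1/4}$. In the original coordinates each hull thus lies within distance $\sqrt2$ of its centre, so the start lies in no hull.

*Step 1: length.* Put $\beta=\sqrt{1+\eta^2}$. The point $y$ starts on the positive axis and moves in directions $u=\mathbf e+w$ with $|w|\le\eta$. So both $y$ and $u$ are within angle $\arctan\eta$ of $\mathbf e$. The direction $Hu$ of the robot is then within angle $3\arctan\eta$ of $\mathbf e$, and its slope is at most $4\eta$. In the original coordinates, the slope is at most $4\eta/\bar\tau$.

If the planner succeeds, extend its last arc to $g$. This adds length at least $1$. The true length is therefore at most

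$$(L+1)\sqrt{1+16\eta^2/\bar\tau^2}-1\le(1+16C_1\alpha/\bar\tau)L\le(1+C\varepsilon^*)L.$$

It remains to bound the probability of giving up. Let $t$ be arc length in the compressed coordinates. Then $\mathrm dt=|\mathrm dy|/|y|^2$ and $y^\parallel\le|y|\le\beta y^\parallel$. So the run ends before $T=3L/\bar\tau$. For a contact at time $t_i$ and any $t\ge t_i$, we also get $t-t_i\le\beta^3(y^\parallel-y_i^\parallel)/|y_i|^2$. Every admissible direction $u$ therefore satisfies

$$u\cdot(y-y_i)\ge(1-\eta^2)(y^\parallel-y_i^\parallel)\ge\tfrac12|y_i|^2(t-t_i). \tag{7}$$

*Step 2: the law of the contacts.* Write a boundary point of the hull as $(a,r\theta)$, where $r=\sqrt{1-\varphi(a)}$ and $\theta$ is a lateral unit vector. At this point $n=(\varphi'(a)/2,\ r\theta)$.

Let $v$ be the unit velocity. The map $(t,a,\theta)\mapsto x(t)-(a,r\theta)$ has Jacobian $r^{d-3}|v\cdot n|$, and a first touch requires $v\cdot n\le0$. By the Markov property, the next contact is the first point of a Poisson process with density

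$$\bar\tau\lambda\,r^{d-3}(-v\cdot n)_+,$$

restricted to centres that are outside the clearing and whose hulls would not have been touched earlier. Let $\omega$ be a lateral unit vector along $v^\perp$, arbitrary if $v^\perp=0$. The density is at most

$$\bar\tau\lambda\Big[\tfrac12r^{d-3}|\varphi'(a)|+r^{d-2}(-\omega\cdot\theta)_+\Big]. \tag{8}$$

We may thus generate *proposals* with density (8), and accept each with probability equal to the ratio of the true density to (8). After the run ends, we keep generating and rejecting proposals up to time $T$, with $\omega$ and $y$ frozen.

The first term of (8) gives the set $\{\varphi>s\}$ the rate $2\bar\tau\rho(1-s)^{(d-1)/2}$. On this set, (3) gives $r^{d-2}\le e^{-(d-2)s/4}e^{-(d-2)a^2/4}$. Since $\int(-\omega\cdot\theta)_+\,\mathrm d\theta=\kappa_{d-2}$, the second term gives the set a rate of at most $C\bar\tau\rho e^{-ds/8}$.

These rates do not depend on $\omega$. The proposal times $t_1<t_2<\cdots$ therefore form a homogeneous Poisson process of rate $\nu\in[2\bar\tau\rho,C\bar\tau\rho]$. The marks $a_i$ are i.i.d., with

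$$\Pr(d\varphi(a_i)>s)\le Ce^{-s/8}. \tag{9}$$

The expected number of proposals is $\nu T\le C\rho L$. This proves the claim about quadratic programs.

To generate $\theta_i$, draw a lateral standard Gaussian vector $G_i$ and an independent $R_i$ with density $se^{-s^2/2}$ on $(0,\infty)$. Put

$$\tilde G_i=G_i\qquad\text{or}\qquad\tilde G_i=G_i-(\omega_i\cdot G_i+R_i)\,\omega_i,$$

according to whether the proposal comes from the first or second term of (8). Then $\theta_i=\tilde G_i/|\tilde G_i|$ has the required law.

Before drawing $G_i$, choose a two-dimensional lateral subspace containing $\omega_i$ and $\hat y_i^\perp$. Let $Q_i$ be the norm of the projection of $G_i$ onto it. Set

$$D_i=(1+d\varphi(a_i))^{5/2},\qquad\xi_i=16(D_i+Q_i+R_i).$$

Given all proposal times and the earlier marks, the law of $\xi_i$ is fixed. So the $\xi_i$ are i.i.d. and independent of the times. The same is true of the $G_i$. We do not need independence between these two sequences.

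By (9), $\Pr(\xi_i>s)\le C\exp(-cs^{2/5})$. Outside an event of probability at most $C\rho L\exp(-cd^{1/25})$, all proposals satisfy

$$\xi_i\le d^{1/10},\qquad\big||G_i|-\sqrt d\big|\le\sqrt d/4. \tag{10}$$

*Step 3: reduction to Gaussian inequalities.* Assume (10). For large $d$ we have $r_i\ge1/2$, and $\sigma_i:=|\tilde G_i|/r_i$ lies in $[\sqrt d/2,4\sqrt d]$. Note that $\sigma_in_i^\perp=\tilde G_i$. By (3),

$$\sigma_i|\mathbf e\cdot n_i|\le4D_i,\qquad\sigma_i|\hat y_i\cdot n_i|\le4D_i+2Q_i+R_i\le\xi_i/4. \tag{11}$$

In particular, $|\hat y_i\cdot n_i|\le1/(4\bar\tau)$. Outside the goal region, $|y_i|\le\bar\tau$. Hence (4) gives $k_i\ge1/(2|y_i|^2)>0$ at every contact.

For $u=\mathbf e+w$ with $|w|\le\eta$, we have

$$u\cdot H_in_i=2(u\cdot\hat y_i)(\hat y_i\cdot n_i)-\mathbf e\cdot n_i-w\cdot n_i^\perp.$$

Using (11), $2|u|\le3$ and $|\tilde G_i-G_i|\le Q_i+R_i$, we get $\sigma_i\,u\cdot H_in_i\ge-w\cdot G_i-\xi_i$.

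Consider a contact at time $t_j$, and put $b_i=\sqrt d\,(t_j-t_i)/16$. By (4) and (7), every contact $i\le j$ satisfies

$$\tfrac12\sigma_i\,u\cdot\nabla f_i(y_j)\ge-w\cdot G_i-\xi_i+2b_i.$$

So the planner continues at $t_j$ if some $w$ with $|w|\le\eta$ satisfies

$$-w\cdot G_i\ge(\xi_i-b_i)-b_i\quad\text{for all proposals }i\le j. \tag{12}$$

*Step 4: feasibility.* By the Mecke formula, it suffices to bound the failure probability at a proposal inserted at a fixed time, and to multiply by $\nu T$. The inserted proposal has $b_j=0$. The earlier $b_i$ are Poisson on a subinterval of $(0,\infty)$, with rate $16\nu/\sqrt d\le C\alpha\bar\tau d$.

Let $h_i$ be independent standard normal variables. Let $\zeta_i$ be either $\min\{\xi_i,d^{1/10}\}$ for all $i$, or $\min\{|h_i|,d^{1/10}\}$ for all $i$. In both cases $\mathbb E\zeta_i^3\le C$. Put $S=\sum_{i\le j}(\zeta_i-b_i)_+^2$. We have $e^x-1\le2x$ on $[0,1]$ and $\int_0^\infty(\zeta-b)_+^2\,\mathrm db=\zeta^3/3$. The exponential formula for Poisson sums then gives

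$$\mathbb E\exp(d^{-1/5}S)\le\exp(1+C_2\alpha\bar\tau d^{4/5}).$$

Here $C_2\ge1$ is absolute and does not depend on $C_1$. Choose $C_1=32C_2$. By Markov's inequality and $\alpha\bar\tau\ge d^{-1/4}$,

$$\Pr(S\ge\eta^2d/16)\le\exp(1-C_2\alpha\bar\tau d^{4/5})\le e^{-\sqrt d}. \tag{13}$$

Apply Lemma 1 conditionally on the times, with $s=\eta\sqrt d/4$. We have $|U|>\sqrt d/2$ except with probability $e^{-cd}$. Truncation changes some $|h_i|$ with probability at most $2(1+\nu T)\exp(-d^{1/5}/2)$. With (13) for the $h_i$, the exceptional event of the lemma has probability at most $C(1+\nu T)\exp(-d^{1/5}/2)$.

By (13) for the $\xi_i$, the probability that (10) holds but $|(\xi-b)_+|>s$ is at most $e^{-\sqrt d}$. Outside these events, and under (10), the lemma with $x=\xi-b$ solves (12) after a change of sign. The lemma holds for all $x$ at once, so $\xi$ may depend on the $G_i$.

Finally, $\nu T\le Cd^{3/2}\exp(d^{1/30})$. All failure probabilities, including that of (10), thus sum to at most $\exp(-d^{1/30})$ for large $d$. ∎

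**Assumption 3 (sparse regime).** $0<\alpha\le c_0/d^2$ and $L\ge1$.

**Theorem 4.** *Under Assumption 3, for every $d\ge2$ and $\gamma\in[0,\infty]$, the planner of Section V-B reaches the goal within length $(1+Cd^4\varepsilon^*)L$ with probability at least $3/4$.*

*Proof.* We use the notation of Section V-B.

*Step 1: arrival.* Every box lies within axial distance $6\ell$ of a centre of generation $0$. So the guide starts at $0$ and ends at $g$, except with probability at most $48p\ell<0.05$.

Suppose a cluster covers or encloses a given point. Let $j$ be the largest number of distinct discs in a chain of overlapping discs in this cluster. The cluster has diameter at most $2j$, so such a chain starts within $2j$ of the point. By the Mecke formula, this has probability at most

$$\sum_{j\ge1}4\pi j^2p\,(4\pi p)^{j-1}\le Cp.$$

For small $c_0$, neither $0$ nor $g$ is covered or enclosed, except with probability $0.05$.

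Outside these events, the robot meets each blocking cluster on its outer boundary and leaves it for good. It therefore reaches the goal. Each such cluster costs at most twice its perimeter, hence at most $4\pi$ per disc.

*Step 2: length of the guide.* A centre of generation $k\le n$ ends a chain of $k+1$ distinct centres. The first is within distance $1$ of $[0,g]$. Each later one is within distance $1$ of the box of its predecessor. For a box of generation $j$, that neighbourhood has area at most $(4\ell_j+2)(2j+4)\le24\ell$. By the Mecke formula, the expected number of such chains is at most

$$8pL(24p\ell)^k\le8pL\,8^{-k}. \tag{14}$$

Since $\sqrt{1+s^2}\le1+s^2/2$, a tent of generation $k$ adds at most $(2k+2)^2/\ell_k$ to the length of the guide. Summing with (14), the guide has expected excess length at most $CpL/\max\{1,\ell\}$.

*Step 3: detours.* A centre of generation $k<n$ has height at most $2k+1$. Its open disc lies below the flat part of its own tent, and so misses the guide. The guide lies in the union of $[0,g]$ and the boxes. Every disc that blocks it therefore belongs to generation $n$.

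Fix a chain ending at such a disc. Each disc of its cluster is either on the chain, or joined to one of the $n+1$ chain points by steps of length at most $2$ through distinct centres off the chain. By the Mecke formula, the expected total size of the blocking clusters is at most

$$8pL\,8^{-n}(n+1)\sum_{j\ge0}(4\pi p)^j\le CpL\,2^{-n}\le\frac{CpL}{\max\{1,\ell\}}.$$

Since $\tau\le\sqrt d\,(1+\gamma)$,

$$\frac p{\max\{1,\ell\}}\le C\Big(p^2+\frac p{1+\gamma}\Big)\le Cd^4\varepsilon^*.$$

By Markov's inequality, the route to $g$ has length at most $L+1+Cd^4\varepsilon^*L$, outside a further event of probability $0.1$. The robot enters the goal region at least one unit of length before it would reach $g$. ∎

Theorems 2, 3 and 4 give the main result.

**Corollary 1 (price of limited-distance observability).** *Let Assumption 1 hold, and let $\gamma\in[0,\infty]$. Under Assumption 2,*

$$\varepsilon_{\rm opt}(\gamma)=\Theta\Big(\alpha^2+\frac\alpha{\sqrt{1+d\gamma(2+\gamma)}}\Big)$$

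*with absolute constants. Under Assumption 3, the same holds with constants depending only on $d$.*

**Corollary 2 (short range rules out optimality).** *Let Assumptions 1 and 2 hold, and let $\alpha\tau$ be at most a sufficiently small absolute constant. Fix any policy with range $\gamma$. With probability at least $2/3$, a free path to the goal exists, and the policy either fails or travels at least $c\alpha L/\tau$ farther than the shortest one.*

*Proof.* Theorem 3 with $\gamma=\infty$ gives a free path of length at most $(1+C\alpha^2)L$, except with probability $\exp(-d^{1/30})$. By Theorem 2, with probability at least $3/4$ the policy fails or travels more than $(1+c\alpha/\tau)L$. For small $\alpha\tau$, we have $C\alpha^2\le c\alpha/(2\tau)$. ∎

## VI. Conclusions

We determined how the optimal path length in a Poisson forest depends on the sensing range. The law (1) holds for sparse clutter in every fixed dimension and for dense clutter in high dimension. The lower bound applies to Monte-Carlo tree search and to any other POMDP solver that uses this sensor or a weaker one. When the range is short, more simulations cannot close the gap to the shortest path. In the dense regime, a range of order $1/(\alpha^2d)$ already gives the same order of excess length as the full map, and this range is a vanishing fraction of an obstacle's radius.

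The results have limits. The upper bounds assume a start in a clearing and noiseless detection without occlusion. They do not cover $c_0/d^2<\alpha<d^{-1/4}$ or $\alpha>c_0$, and the dense bound requires $L\le\exp(d^{1/30})$. The constants are not optimized, $d_0$ is far beyond the dimension of a manipulator, and we report no experiments. Sharp constants and other obstacle shapes remain open.
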